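# HOW MANY STEPS DOES A FALLING DROP TAKE? EXACT BOUNDS AND A DICHOTOMY FOR THE GRAVITATIONAL METHOD

Claude

*Autonomous unpublished manuscript*

We ask which kinds of constraints force the gravitational method of Chang and Murty to stop quickly, wherever the walls are placed and whatever the radius of the drop. If every constraint row is a multiple of $e_j$ or of $e_j\pm e_k$, and the objective vector $c\in\mathbb R^n$ is integral, a stage takes at most $n\|c\|_1$ steps. Every other pattern of integer coefficients admits stages of $2^{\Omega(n)}$ steps with $\|c\|_1=O(n)$. For the $n\times n$ assignment problem, the longest possible stage has exactly $n(n+1)/2$ steps. For the linear relaxation of the three-index assignment problem, the worst case is exponential under every rule for changing the radius.

*Keywords.* Gravitational method, residual vector, majorization, lattice polygon, assignment problem, radius reduction.

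## 1. Introduction

The *gravitational method* [14] solves a linear program (LP) by letting a spherical drop fall inside the feasible region. Chang and Murty [5] gave a steepest descent version, SDGM, and two modified versions, MGM1 and MGM2. They proved that each stage is finite because the Euclidean norm of a certain "*residual vector*" decreases. That argument yields only an exponential bound on the number of steps. Morin, Prabhu and Zhang [13] showed that exponentially many steps can occur for a drop of zero or fixed radius. They left open the case in which the drop shrinks as it falls.

The same directions are used by the least-squares primal-dual algorithm [1], which performs well on network problems in experiments [8]. A related mechanical model for the transportation problem appears in [10], and a recent continuous-time treatment of LPs in [12]. We know of no earlier polynomial bound on the number of steps of these gravitational methods, even for the assignment problem.

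The radius of the drop affects the motion of its center only through the right-hand side constants. This suggests the following question. *For which kinds of constraint rows is every stage short, whatever the right-hand sides, the starting point and the radius?* Call a row a "*unit row*" if it is a nonzero multiple of $e_j$, or of $e_j\pm e_k$ with $j\ne k$. Our results hold for all three versions of the method, applied directly from an interior point. They are:

(1) With unit rows and an integral $c$, a stage takes *at most $n\|c\|_1$ steps* (Section 4).

(2) For the $p\times q$ transportation problem with equal supplies and equal demands, the longest stage has *exactly*
$$\tfrac12\,\bigl(pq+p+q-\gcd(p,q)\bigr)$$
steps. For unit rows with $c\in\{-1,1\}^n$, the exact value is $\lfloor (n+1)^2/4\rfloor$ (Section 5).

(3) Unit rows are the *only* coefficient patterns with a bound polynomial in the dimensions and $\|c\|_1$. Any single other integer pattern, such as $(2,-1)$ or $(1,1,-2)$, allows exponentially many steps (Section 6).

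(4) *No rule for changing the radius* makes the method polynomial, even when $c=(1,\dots,1)$ and each row is a 0–1 vector with three ones (Section 7). This answers the question left open in [13].

## 2. Overview of the method

The method is applied to an LP of the form
$$\text{minimize } c\cdot x,\qquad\text{subject to } A_i\cdot x\ge b_i,\quad i=1,\dots,m, \tag{1}$$
where $x\in\mathbb R^n$, and $c$ and the rows $A_i$ are nonzero. Let $K$ be the feasible region. The center of a drop of radius $\varepsilon$ is confined to
$$K_\varepsilon=\{x: A_i\cdot x\ge b_i+\varepsilon\|A_i\|\text{ for all } i\}.$$
The *touching constraints* at $x$ are the constraints of $K_\varepsilon$ that are tight there.

For an index set $J$, let $\xi(J)$ be the shortest vector of the form $c-\sum_{i\in J}\eta_iA_i$ with $\eta\ge0$. A vector $\xi$ of this form equals $\xi(J)$ if and only if
$$A_i\cdot\xi\le0\quad\text{and}\quad\eta_i\,(A_i\cdot\xi)=0\qquad\text{for all } i\in J. \tag{2}$$

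A *stage* starts at an interior point of $K_\varepsilon$, with the residual vector $\xi=c$. Throughout the stage,
$$\xi=c-\sum_{i\in S}\eta_iA_i,\qquad \eta_i\ge0\ \text{ and }\ A_i\cdot\xi=0\quad (i\in S), \tag{3}$$
for some set $S$ of touching constraints. If $\xi=0$, the drop *halts*, and its center minimizes $c\cdot x$ over $K_\varepsilon$. Otherwise the center takes a *step*: it moves along $-\xi$ as far as $K_\varepsilon$ allows. An infinite step ends the stage. A finite step is blocked by a constraint $h$ with $A_h\cdot\xi>0$, and the next residual $\xi^+$ is found as follows.

*SDGM.* Take $\xi^+=\xi(J)$, where $J$ is the new touching set. By (3), it contains $S\cup\{h\}$.

*MGM1.* Take $\xi^+=\xi(S\cup\{h\})$.

*MGM2.* Apply Procedure A of [5, Section 9.2] once. This consists of finitely many moves. In each move the current residual has the form $c-\sum_{i\in I}\eta_iA_i$ for some index set $I$. It is moved along a segment towards the orthogonal projection of $c$ on $\{x:A_i\cdot x=0,\ i\in I\}$, without passing that point. The procedure ends with a strictly shorter residual satisfying (3).

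In MGM1 and MGM2 a step can have length zero. We count these steps too. The final discovery that $\xi=0$ is not counted as a step.

We let the center move with velocity $-\xi$, and keep it at rest after a halt. Call a continuous piecewise linear path in a polyhedron with rows $A_i$ a "*gravitational path*" if, on each piece,
$$\dot x=-c+\sum_i\eta_iA_i,\qquad\eta\ge0, \tag{4}$$
where $\eta_i>0$ only for constraints that are tight throughout the piece. By (3), each of the three methods traces a gravitational path in $K_\varepsilon$. On such a path $c\cdot\dot x=-\|\dot x\|^2$. Multiplying $c$ by a positive number changes only the time scale.

The following lemma is a special case of the contraction property of monotone evolution equations [3].

**Lemma 2.1.** *The distance between two gravitational paths, for the same polyhedron and objective, is a nonincreasing function of time.*

**Proof.** Let the paths be $x,\tilde x$, with multipliers $\eta,\tilde\eta$. Away from the breakpoints, the derivative of $\frac12\|x-\tilde x\|^2$ is
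$$\sum_i\eta_iA_i\cdot(x-\tilde x)+\sum_i\tilde\eta_iA_i\cdot(\tilde x-x).$$
Every term is nonpositive, by tightness at one point and feasibility of the other. $\square$

In particular, a gravitational path is determined by its starting point. To prove a lower bound for all three methods, it is enough to exhibit a gravitational path with many changes of velocity.

## 3. Notation

The following symbols are used in more than one section.

| Symbol | Meaning |
|---|---|
| $e_j$ | the $j$th unit vector |
| $\lVert x\rVert,\ \lVert x\rVert_1,\ \lVert x\rVert_\infty$ | the Euclidean, sum and maximum norms |
| $\operatorname{Rpos}(A_J)$ | the cone generated by the rows $A_i$, $i\in J$ |
| $\xi,\ \xi^+$ | two consecutive residual vectors in a stage |
| $W$ | the group generated by the reflections in the hyperplanes $A_i\cdot x=0$ |
| $\operatorname{conv}(W\zeta)$ | the convex hull of the orbit of $\zeta$ under $W$ |
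| $F_\xi(k)$ | the sum of the $k$ largest absolute values of entries of $\xi$ |

The reflection belonging to a unit row is a signed permutation of the coordinates. So $W$ is finite when all rows are unit rows.

## 4. The length of a stage for unit rows

When $W$ is finite, the residual decreases in a much stronger sense than in Euclidean norm.

**Lemma 4.1.** *Suppose that $W$ is finite. If $\zeta\in c-\operatorname{Rpos}(A_J)$, then $\xi(J)\in\operatorname{conv}(W\zeta)$.*

**Proof.** Let $\xi=c-\sum_{i\in J}\eta_iA_i$, with $\eta\ge0$, be the shortest vector in the nonempty compact set $\operatorname{conv}(W\zeta)\cap(c-\operatorname{Rpos}(A_J))$. Fix $i\in J$ and $0<t\le1$. The vector
$$\xi-t\,\frac{A_i\cdot\xi}{\|A_i\|^2}\,A_i$$
lies between $\xi$ and its mirror image, so it is in $\operatorname{conv}(W\zeta)$. It is shorter than $\xi$ unless $A_i\cdot\xi=0$. If $A_i\cdot\xi>0$, or if $\eta_i>0$ and $t$ is small, it also lies in $c-\operatorname{Rpos}(A_J)$. The minimality of $\xi$ therefore implies (2). $\square$

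**Lemma 4.2.** *Suppose that $W$ is finite. In each of the three methods, $\xi^+\in\operatorname{conv}(W\xi)$ and $\|\xi^+\|<\|\xi\|$.*

**Proof.** In SDGM and MGM1, $\xi^+=\xi(J)$ for a set $J\supseteq S\cup\{h\}$. Apply Lemma 4.1 with $\zeta=\xi$. The norm decreases strictly because $A_h\cdot\xi>0$ violates (2).

Now consider a move of Procedure A, with current residual $\zeta$ and index set $I$. Average $\zeta$ over the subgroup of $W$ generated by the reflections indexed by $I$. The average is orthogonal to $A_i$ for $i\in I$. It differs from $\zeta$, and hence from $c$, by a linear combination of these rows. So it is the projection towards which the procedure moves, and the move stays in $\operatorname{conv}(W\zeta)$. Induction over the moves gives $\xi^+\in\operatorname{conv}(W\xi)$. The strict decrease was recalled in Section 2. $\square$

**Theorem 4.3.** *Suppose that all rows of (1) are unit rows and that $c$ is integral. For every $b$, radius and starting point, a stage of SDGM, MGM1 or MGM2 takes at most*
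$$\sum_{k=1}^nF_c(k)\le n\|c\|_1$$
*steps. If $c\in\{-1,1\}^n$, it takes at most $\lfloor(n+1)^2/4\rfloor$ steps.*

**Proof.** Let $\xi\ne0$ be the residual used in some step. If this is the last step, put $\xi^+=0$. For fixed $k$, the function $F_\xi(k)$ is convex in $\xi$ and invariant under signed permutations. By Lemma 4.2,
$$F_{\xi^+}(k)\le F_\xi(k),\qquad k=1,\dots,n. \tag{5}$$
Let $a_1\ge\dots\ge a_n$ be the absolute values of the entries of $\xi$, and put $a_{n+1}=0$. Call $k$ a *corner* if $a_k>a_{k+1}$.

We first show that $F_\xi(k)$ is an integer at each corner $k$. Put $\chi_j=\operatorname{sign}\xi_j$ if $|\xi_j|\ge a_k$, and $\chi_j=0$ otherwise. Then $\chi$ has exactly $k$ nonzero entries. Each equation $A_i\cdot\xi=0$ in (3) has the form $\xi_j=0$ or $\xi_j=\pm\xi_l$, so $\chi$ satisfies it too. Therefore
$$F_\xi(k)=\chi\cdot\xi=\chi\cdot c\in\mathbb Z. \tag{6}$$

Next, (5) is strict at some corner. Suppose not, and let $a_k^+$ be the sorted absolute values for $\xi^+$. Summation by parts gives
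$$\|\xi\|^2=\sum_k(a_k-a_{k+1})F_\xi(k)=\sum_k(a_k-a_{k+1})F_{\xi^+}(k)=\sum_ka_ka_k^+\le\|\xi\|\,\|\xi^+\|.$$
This contradicts $\|\xi^+\|<\|\xi\|$.

It follows that the nonnegative integer
$$\Phi(\xi)=\sum_{k=1}^n\lfloor F_\xi(k)\rfloor$$
falls by at least one in every step. Its initial value is $\sum_kF_c(k)$.

If $c\in\{-1,1\}^n$, then (6) also gives $F_\xi(k)\equiv k\pmod2$ at each corner. So $\sum_k\lfloor(F_\xi(k)+k)/2\rfloor$ falls in every step. Its total decrease is $\sum_k(k-\lfloor k/2\rfloor)=\lfloor(n+1)^2/4\rfloor$. $\square$

The dependence on $c$ becomes logarithmic if gravity is refined one binary digit at a time, as in the scaling technique of Edmonds and Karp [6].

**Corollary 4.4.** *Suppose that the rows are unit rows, $c$ is integral and $K$ is bounded. Let $\ell=\lfloor\log_2\|c\|_\infty\rfloor$, and let $c^k$ be $c/2^k$ with its entries rounded towards zero. Run SDGM with the objectives $c^\ell,\dots,c^0$ in turn, each time from the preceding halting position. This minimizes $c\cdot x$ over $K_\varepsilon$ in at most $(\ell+1)\,n(n+1)/2$ steps.*

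**Proof.** The vector $\delta=c^k-2c^{k+1}$ has entries in $\{0,1,-1\}$. Let $J$ be the touching set when the run with $c^k$ begins. Then $c^{k+1}\in\operatorname{Rpos}(A_J)$; this includes the case $c^{\ell+1}=0$. By Lemma 4.1, the first residual of the run lies in $\operatorname{conv}(W\delta)$, so its value of $\Phi$ is at most $n(n+1)/2$. The proof that $\Phi$ falls in each step did not use an interior starting point. $\square$

**Remark 4.5.** The connection between least squares and majorization in networks is classical; see Veinott [16] and Fujishige [7]. Lemma 4.2 is also a relative of the contraction properties of completely accretive operators [2]. It is the integrality property (6) that turns this kind of monotonicity into a count of steps.

## 5. The exact worst case for transportation and assignment problems

Consider the transportation problem in which each of $p$ sources supplies $q$ units and each of $q$ sinks demands $p$ units. With profits $b_{ij}$, its dual is
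$$\text{minimize } q\sum_{i=1}^pu_i+p\sum_{j=1}^qv_j,\qquad\text{subject to } u_i+v_j\ge b_{ij}\ \text{ for all } i,j. \tag{7}$$
The case $p=q$ is the assignment problem. Since (7) has an optimum solution, every stage ends with a halt.

### 5.1. The polygon of a residual vector

Let $\xi_i$ and $\xi_j'$ be the source and sink entries of a residual, with multipliers $\eta_{ij}$ as in (3). Define the "*grades*"
$$g_i=\frac{q-\xi_i}{p+q}=\frac{\sum_j\eta_{ij}}{p+q},\qquad g_j'=\frac{q+\xi_j'}{p+q}=1-\frac{\sum_i\eta_{ij}}{p+q}. \tag{8}$$
By (3), $\eta_{ij}>0$ implies $g_i=g_j'$. Group the sources and sinks into blocks of equal grade. Suppose that a block has $a$ sources and $a'$ sinks. Summing (8) over the block shows that its grade is $a'/(a+a')$.

Place the vectors $(a,a')$ end to end, in order of increasing grade. They form a convex lattice path from $(0,0)$ to $(p,q)$. Let $Q(\xi)$ be its convex hull. Then
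$$D\subseteq Q(\xi)\subseteq\Delta,$$
where $D$ is the segment from $(0,0)$ to $(p,q)$, and $\Delta$ is the triangle with vertices $(0,0)$, $(p,0)$, $(p,q)$. We have $Q(c)=\Delta$, and $Q(\xi)=D$ exactly when $\xi=0$. We regard $D$ as a convex lattice polygon.

**Theorem 5.1.** *In any stage of SDGM, MGM1 or MGM2 on (7), the polygons of the successive residuals form a chain*
$$\Delta=Q_0\supsetneq Q_1\supsetneq\dots\supsetneq Q_N=D, \tag{9}$$
*where $N$ is the number of steps.*

*Conversely, let (9) be any chain of convex lattice polygons. There is an integer matrix $b$ such that, for every radius and a suitable starting point, SDGM produces exactly this chain, and MGM1 and MGM2 take at least $N$ steps.*

**Proof.** Let $G(k)$ be the sum of the $k$ smallest grades, interpolated linearly for $0\le k\le p+q$. Then
$$Q(\xi)=\Bigl\{(x,y):0\le x+y\le p+q,\ \ G(x+y)\le y\le\frac{q(x+y)}{p+q}\Bigr\}.$$
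The reflection belonging to constraint $(i,j)$ exchanges $g_i$ and $g_j'$. For fixed $k$, the value $G(k)$ is a concave symmetric function of the grades. So Lemma 4.2 gives $Q(\xi^+)\subseteq Q(\xi)$. The polygon determines the multiset of grades, and hence $\|\xi\|$. The inclusion is therefore strict.

Now let a chain (9) be given. We construct a path first, and then place the walls against it.

*The path.* The lower boundary of $Q_r$ runs from $(0,0)$ to $(p,q)$, with edge vectors $(a,a')\ge0$. We include a possible vertical last edge. Assign source $i$ to the edge whose horizontal projection contains $[i-1,i]$. Assign sink $j$ to the edge whose vertical projection contains $[j-1,j]$. Give each source and sink the grade $a'/(a+a')$ of its edge. These grades define a vector $\xi^r$ through the first equality in each part of (8). In particular $\xi^0=c$ and $\xi^N=0$.

Start at the origin, and move with velocity $-\xi^r$ for a period of length $(p+q)!$, for $r=0,\dots,N$ in turn. All breakpoints of this path $(u(t),v(t))$ are integral, and
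$$\frac{d}{dt}(u_i+v_j)=(p+q)(g_i-g_j'). \tag{10}$$
Define
$$b_{ij}=\min_t\,\bigl(u_i(t)+v_j(t)\bigr).$$
The path lies in $K$. All the sums $u_i+v_j$ decrease in period $0$, so the origin is an interior point of $K$.

*Tight constraints.* Let $C_{ij}$ be the open square $(i-1,i)\times(j-1,j)$. We claim that, if the lower boundary of $Q_r$ contains a point $z\in C_{ij}$, then constraint $(i,j)$ is tight throughout period $r$.

No point of a polygon $Q_s$ can lie strictly to the right of and strictly below a point of its lower boundary. Indeed, an edge with direction $(a,a')$ maximizes $a'x-ay$ over $Q_s$.

Suppose that $g_i>g_j'$ in a period $s\le r$. Then the edge of sink $j$ precedes that of source $i$. So $Q_s$ has a vertex $(x,y)$ with $x\le i-1$ and $y\ge j$. The point $z\in Q_r\subseteq Q_s$ is strictly to the right of and below this vertex, which is impossible.

Suppose that $g_i<g_j'$ in a period $s\ge r$. Then $Q_s$ has a vertex $(x,y)$ with $x\ge i$ and $y\le j-1$. This vertex belongs to $Q_r$ and is strictly to the right of and below $z$, which is again impossible.

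By (10), $u_i+v_j$ is nonincreasing up to the end of period $r$, and nondecreasing from the beginning of period $r$. This proves the claim.

*Multipliers.* Consider an edge of the lower boundary of $Q_r$ with $a,a'>0$. For its sources $i$ and sinks $j$, let $h_{ij}$ be the vertical extent of its intersection with $C_{ij}$. Then $\sum_jh_{ij}=a'/a$ and $\sum_ih_{ij}=1$. Put
$$\eta_{ij}=(p+q)\,\frac{a}{a+a'}\,h_{ij}.$$
Do this for each such edge, and set all other multipliers to zero. Then all of (8) holds. This includes the sources of a horizontal edge, which have grade $0$, and the sinks of a vertical edge, which have grade $1$. By the claim, only tight constraints have positive multipliers. So the path is gravitational in $K$.

Finally, $K_\varepsilon=K+x^0$, where $x^0=\varepsilon\sqrt2\,c/(p+q)$. By Lemma 2.1, a drop of radius $\varepsilon$ released at $x^0$ follows the translated path. The vectors $\xi^0,\dots,\xi^{N-1}$ are distinct and nonzero, so every version needs at least $N$ steps. The steps of SDGM have positive length, by (2), and distinct residuals. They are therefore exactly the $N$ moving periods. $\square$

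For example, take $p=q=2$ and $(b_{11},b_{12},b_{21},b_{22})=(-3,-8,-2,-7)$. In the coordinates $(u_1,u_2,v_1,v_2)$, the gravitational path in $K$ from the origin has the three steps
$$0\to(-1,-1,-1,-1)\to(-2,-1,-1,-2)\to(-3,-2,0,-5).$$
The polygon loses the lattice points $(2,0)$, $(1,0)$ and $(2,1)$, in this order.

### 5.2. The longest stage

**Theorem 5.2.** *Fix the radius and any one of the three methods. The maximum number of steps in a stage on (7), over all $b$ and all starting points, is*
$$\tfrac12\,\bigl(pq+p+q-\gcd(p,q)\bigr).$$
*For the $n\times n$ assignment problem it is $n(n+1)/2$.*

**Proof.** The rectangle $[0,p]\times[0,q]$ has $(p+1)(q+1)$ lattice points, of which $\gcd(p,q)+1$ lie on $D$. By central symmetry, the stated number counts the lattice points of $\Delta\setminus D$. Each inclusion in (9) loses at least one of them.

Conversely, given $Q_r\ne D$, delete one vertex outside $D$ and let $Q_{r+1}$ be the convex hull of the remaining lattice points of $Q_r$. This loses exactly one lattice point. Apply Theorem 5.1 to the resulting chain. $\square$

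**Corollary 5.3.** *For every $n$, every radius and each of the three methods, the bound $\lfloor(n+1)^2/4\rfloor$ in Theorem 4.3 is attained with $c=(1,\dots,1)$.*

**Proof.** Take $p=q=n$. Build a chain as above, but delete each vertex together with its image under the reflection $(x,y)\mapsto(n-y,n-x)$. This reflection fixes $\lceil n/2\rceil$ lattice points of $\Delta\setminus D$. So
$$N=\tfrac12\bigl(n(n+1)/2+\lceil n/2\rceil\bigr)=\lfloor(n+1)^2/4\rfloor.$$
By symmetry, $g'_{n+1-i}=1-g_i$ in every period of the path constructed in Theorem 5.1. Hence $v_{n+1-i}(t)=u_i(t)$.

With the multipliers $\eta_{ij}/2$, the path $u(t)$ is therefore gravitational for the objective $n\sum_iu_i$ and the unit rows $u_i+u_{n+1-j}\ge b_{ij}$. It starts at an interior point and has $N$ distinct nonzero velocities. Lower the right-hand sides so that this polyhedron becomes $K_\varepsilon$. $\square$

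**Remark 5.4.** Polygons like $Q(\xi)$ describe a refinement of the Dulmage–Mendelsohn decomposition of a bipartite graph; see [9]. Measuring chains of convex polygons by lattice points is familiar from the theory of Newton polygons [4]. Theorem 5.1 shows that the drop descends through such a chain, and that every chain occurs.

## 6. Rows of any other pattern

A "*pattern*" is a list $\omega=(\omega_1,\dots,\omega_k)$ of nonzero integers. A row has pattern $\omega$ if its nonzero entries are $\omega_1,\dots,\omega_k$, in some order. The patterns of unit rows are those with $k=1$, and those with $k=2$ and $|\omega_1|=|\omega_2|$.

**Theorem 6.1.** *Let $\omega$ be any other pattern. There is a constant $C=C(\omega)$ such that, for every integer $d\ge1$ and every $\varepsilon>0$, some LP (1) has the following properties.*

(i) *It has an optimum solution, and all its rows have pattern $\omega$.*

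(ii) *The vector $c$ is integral, and $m$, $n$ and $\|c\|_1$ are at most $Cd$.*

(iii) *From a suitable starting point, a stage of radius $\varepsilon$ takes at least $2^d$ steps in each of the three methods.*

The proof occupies the rest of this section. We build a curve by repeated folding, an idea that goes back to Klee and Minty [11]. We then choose an objective that holds the drop on this curve.

### 6.1. Reduction to two coefficients

Partition $\{1,\dots,k\}$ into sets $H_1,H_2,H_3$, with $H_3$ possibly empty, so that the corresponding sums $\alpha,\beta,\gamma$ of entries of $\omega$ satisfy $|\alpha|>|\beta|>0$. If two entries have different absolute values, use them for $H_1$ and $H_2$. Otherwise $k\ge3$, and we use two equal entries for $H_1$ and a third entry for $H_2$. Put $\rho=-\beta/\alpha$, so that $0<|\rho|<1$.

The variables are $x_{j,e}$, where $j\in\{0,\dots,N,*\}$ and $e$ is taken modulo $k$. The number $N$ is specified below. Let $\bar x_j$ be the mean of $x_{j,e}$ over $e$, and define the linear forms
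$$y_j=\bar x_j+\frac{\gamma}{\alpha+\beta}\,\bar x_*,\qquad j=0,\dots,N.$$
We identify linear forms with their coefficient vectors. The $y_j$ are linearly independent. Let $Y$ be their span. A point of $Y$ is determined by the values of $y_0,\dots,y_N$, which can be prescribed freely.

By the "constraint" $\alpha y_j+\beta y_i\ge b$ we mean the $k$ constraints
$$\sum_{h\in H_1}\omega_hx_{j,h+e}+\sum_{h\in H_2}\omega_hx_{i,h+e}+\sum_{h\in H_3}\omega_hx_{*,h+e}\ge b,\qquad e=1,\dots,k.$$
Each has pattern $\omega$, even when $i=j$. The average of their left sides is $\alpha y_j+\beta y_i$, and on $Y$ each left side equals this average. For a path in $Y$ we may thus treat them as one constraint, dividing its multiplier equally among the $k$ rows.

### 6.2. The curve

Each $y_j$ with $j\ge1$ will be a "*link*", which has one parent, or a "*selector*", which has two. A parent $y_i$ has $i<j$. For each parent we impose
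$$a_j(y_j-\rho_jy_i)\ge\text{constant}. \tag{11}$$
Here $(a_j,\rho_j)$ is either $(\alpha,\rho)$, and $y_j$ is *reducing*, or $(\beta,1/\rho)$, and $y_j$ is *enlarging*. Both choices give constraints of the kind in Section 6.1. All links will be reducing. The constants are zero except where stated.

Given the value of $y_0$, give $y_1,y_2,\dots$ in turn the extreme value permitted by (11). A link is then an affine function of its parent. A selector is the larger of its two values $\rho_jy_i$ if $a_j>0$, and the smaller if $a_j<0$. This defines a piecewise linear curve in $Y$.

Let $L\ge1$ be an integer to be chosen later. Begin with a chain of $L+1$ links attached to $y_0$. Call its last two members $f_0$ and $g_0$. On the curve, $f_0-g_0=\rho^L(1-\rho)y_0$. Then attach $d$ modules in succession. A module with inputs $f=f_r$ and $g=g_r$ consists of:

- a reducing selector $s$ with parents $f,g$;
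- links $f'$ and $g'$ with parents $f$ and $g$ respectively;
- an enlarging selector $s'$ with parents $f',g'$;
- a chain of $L$ links attached to $s$, and a chain of $L+1$ links attached to $s'$.

Thus $N=L+1+d(2L+5)$. If $\beta>0$, then $s=\rho\min(f,g)$ and $s'=\max(f,g)$. If $\beta<0$, the maximum and minimum are exchanged.

Put $\theta=\rho^{L+1}$ and $h_r=(|\theta|/2)^r$. Name the ends of the two chains $f_{r+1},g_{r+1}$, and choose the constant in the constraint of $f_{r+1}$, so that
$$f_{r+1}=\theta\,(\max(f_r,g_r)-h_r),\qquad g_{r+1}=\theta\min(f_r,g_r).$$
Then
$$f_{r+1}-g_{r+1}=\theta\,(|f_r-g_r|-h_r).$$
Whenever $f_r-g_r$ crosses $[-2h_r,2h_r]$ once, the next difference crosses $[-2h_{r+1},2h_{r+1}]$ twice.

Restrict the curve to the part where $|f_0-g_0|\le2$, and orient it so that $(\alpha+\beta)y_0$ decreases. Along it, $f_d-g_d$ crosses $[-2h_d,2h_d]$ exactly $2^d$ times. Add one constraint $(\alpha+\beta)y_0\ge b$ that holds on the whole curve. Let $\Pi$ be the polyhedron defined by all these constraints.

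### 6.3. The transmission of forces

Fix a linear piece of the curve. For each $j\ge1$, choose a constraint (11) that is tight on the piece, and call its left side $r_j$. The chosen parents form a tree rooted at $y_0$.

If $y_l$ is a descendant of $y_j$, let $\Gamma_{jl}$ be the product of the $\rho_i$ on the tree path from $y_j$ to $y_l$, omitting $y_j$ itself. Put $\Gamma_{jj}=1$, and $\Gamma_{jl}=0$ in all other cases. Successive substitution gives, for any vector $\varphi$,
$$\sum_l\varphi_ly_l=T_0(\varphi)\,y_0+\sum_{j\ge1}\frac{T_j(\varphi)}{a_j}\,r_j,\qquad\text{where } T_j(\varphi)=\sum_l\Gamma_{jl}\varphi_l. \tag{12}$$
In particular, $y_0,r_1,\dots,r_N$ form a basis of $Y$.

Give $y_0$ level $0$. Place each reducing variable one level above its parents, and each enlarging variable one level below its parents. The only exception is $g_0$, which receives the same level $L$ as $f_0$. The following facts are read off from the construction:

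- each level contains at most four variables;
- a descendant of $y_j$ has level at least $\operatorname{level}(y_j)-1$;
- $|\Gamma_{jl}|\le|\rho|^{\operatorname{level}(y_l)-\operatorname{level}(y_j)}$.

With $B=4/(|\rho|(1-|\rho|))$, which does not depend on $L$ or $d$, we obtain
$$|T_j(\varphi)|\le B\|\varphi\|_\infty. \tag{13}$$

Now suppose that $\varphi$ is supported on parents of selectors, and that $y_j$ is $y_0$ or a selector. The descendants of $y_j$ in the support of $\varphi$ are at least $L$ levels above it. In this case
$$|T_j(\varphi)|\le B|\rho|^L\|\varphi\|_\infty. \tag{14}$$

### 6.4. The objective function

Put $C_1=2k|\alpha|\,\|y_0\|$, where $\|y_0\|$ is the norm of the coefficient vector. This depends only on $\omega$. Choose positive integers $P,P',L$, in this order, with
$$P\ge C_1B+1,\qquad P'\ge P(1+|\alpha|B),\qquad P|\alpha|B|\rho|^L\le\tfrac12.$$
Let $P_j=P$ for selectors and $P_j=P'$ for links. For each $j\ge1$, fix one of its constraints (11) once and for all, and call its left side $r_j^*$. Define
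$$c=(\alpha+\beta)\,y_0+\sum_{j\ge1}P_j\,r_j^*.$$
The vector $kc$ is a nonnegative integer combination of the rows, with $\|kc\|_1=O(d)$. In particular, the objective is bounded below on $\Pi$. We use $kc$ as the objective in the theorem, and work with $c$ in the proof.

We now show that the curve is a gravitational path when traversed at suitable speeds. Fix a piece, and write $\sum_jP_j(r_j^*-r_j)=\sum_l\varphi_ly_l$. The vector $\varphi$ is supported on parents of selectors. No variable is a parent of two selectors, so $\|\varphi\|_\infty\le P|\alpha|$. By (12),
$$c=\tau y_0+\sum_{j\ge1}\Bigl(P_j+\frac{T_j(\varphi)}{a_j}\Bigr)r_j,\qquad\tau=\alpha+\beta+T_0(\varphi).$$
By (14), $|T_0(\varphi)|\le\frac12$. Since $1\le|\alpha+\beta|\le2|\alpha|-1$, the number $\tau$ has the sign of $\alpha+\beta$, and $0<|\tau|\le2|\alpha|$.

Let $\xi$ be the component of $c$ orthogonal to $r_1,\dots,r_N$. It is also the corresponding component of $\tau y_0$. So $\xi$ is a nonzero vector of $Y$, parallel to the piece, with $\tau\,(y_0\cdot\xi)=\|\xi\|^2$. Hence $-\xi$ points forward along the curve.

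Write $\xi=\sum_l\psi_ly_l$. The entry of $\xi$ at $x_{l,1}$ is $\psi_l/k$, and so
$$\|\psi\|_\infty\le k\|\xi\|\le k|\tau|\,\|y_0\|\le C_1.$$
Since $c-\xi$ is in the span of the $r_j$, formula (12) gives
$$c-\xi=\sum_{j\ge1}\eta_jr_j,\qquad\eta_j=P_j+\frac{T_j(\varphi)-T_j(\psi)}{a_j}.$$
Now use $|a_j|\ge1$, (13) and (14). For a selector, $\eta_j\ge P-\frac12-C_1B>0$. For a link, $\eta_j\ge P'-P|\alpha|B-C_1B>0$. Thus (4) holds with velocity $-\xi$.

Choosing $y_0,y_1,\dots$ in turn, we can satisfy all the constraints strictly. So $\Pi$ has interior points arbitrarily close to the beginning of the curve. Lower all right-hand sides by $\varepsilon\|\omega\|$, so that $K_\varepsilon=\Pi$, and release the drop at such a point.

By Lemma 2.1, the center stays as close to the constructed path as it was initially. If this distance is small enough, $f_d-g_d$ changes sign at least $2^d$ times along the path of the center. A linear form changes sign at most once in a straight step. This proves Theorem 6.1. $\square$

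## 7. Changing the radius of the drop

Chang and Murty halve the radius after each halt. In their experiments a larger initial drop took fewer steps to reach its first halt [5, Table 2]. We now allow any "*radius rule*". At any moment, even by cutting a step short, the radius may be replaced by any $\varepsilon\ge0$ for which the drop fits in $K$ at its present center. The method then continues with a residual satisfying (3) for the new touching set. The rule may use complete knowledge of the LP.

Call (1) "*balanced*" if there is a $\kappa>0$ with $A_i\cdot c=\kappa\|A_i\|$ for all $i$. In that case
$$K_\varepsilon=K+(\varepsilon/\kappa)\,c.$$
Each line parallel to $c$ then meets the boundary of $K$ in exactly one point. We call this point the "*landing point*" of every point on the line.

**Lemma 7.1.** *Let (1) be balanced. Suppose that a gravitational path in $K$, starting at the landing point of $x^0$, has $N$ pieces with distinct nonzero velocities. Under every radius rule, a drop released at $x^0$ cannot halt before it has taken $N$ steps.*

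**Proof.** Let $x$ be the center and $\varepsilon$ the current radius, and put $\hat x=x-(\varepsilon/\kappa)c\in K$. The touching constraints are those of $K$ that are tight at $\hat x$. A change of radius leaves the landing point unchanged, and so does a step with $\xi=c$.

In a step with $\xi\ne c$, some constraint is touching throughout, by (3). So $\hat x$ is the landing point during that step, and its motion satisfies (4) in $K$. These steps therefore join into a gravitational path in $K$, starting at the landing point of $x^0$. By Lemma 2.1, it agrees with the given path as long as both are defined.

At a halt, the landing point is optimal for (1). This cannot happen before the end of the $N$ pieces, since the objective decreases strictly on each of them. Each step has a single velocity, so at least $N$ steps are needed. $\square$

The problem (7) is balanced, so its first halt already gives the optimum solution $\hat x$. Its three-index analogue is also balanced:
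$$\text{minimize } \sum_{i=1}^n(u_i+v_i+w_i),\qquad\text{subject to } u_i+v_j+w_k\ge b_{ijk}\ \text{ for all } i,j,k. \tag{15}$$
This is the dual of the linear relaxation of the axial three-index assignment problem.

**Theorem 7.2.** *For every even $n\ge4$ there are integers $b_{ijk}$, of $O(n)$ binary digits each, with the following property. Release a drop in (15) at $(M,\dots,M)$, for any $M>0$. In each of the three methods and under every radius rule, it cannot halt before it has taken $2^{n/2-2}$ steps.*

**Proof.** Write $n=2d+2$ and $h_k=6^{d-k}$. We first consider the problem of minimizing the sum of the $n$ variables $y_0,\dots,y_d,z_0,\dots,z_d$, subject to
$$2z_k+y_k\ge0,\qquad 0\le k\le d, \tag{16a}$$
$$2y_{k+1}+y_k\ge-2h_{k+1},\qquad 0\le k<d, \tag{16b}$$
$$2y_{k+1}+z_k\ge-2h_{k+1},\qquad 0\le k<d. \tag{16c}$$
Let $y_0$ decrease from $0$ to $-h_0$, and put
$$z_k=-y_k/2,\qquad y_{k+1}=\max(-y_k/2,\ y_k/4)-h_{k+1}.$$
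This curve is feasible. The map $y_k\mapsto y_{k+1}$ sends each of $[-h_k,0]$ and $[0,2h_k]$ linearly onto $[-h_{k+1},2h_{k+1}]$. So the curve has $2^{d-1}$ pieces, with distinct directions. On a piece, the slopes $\sigma_k=dy_{k+1}/dy_k$ lie in $\{-\frac12,\frac14\}$, and $\sigma_0=-\frac12$.

We look for multipliers on a fixed piece. Give (16a) the multiplier $\mu_k$. Give the multiplier $\lambda_{k+1}$ to (16b) if $\sigma_k=-\frac12$, and to (16c) if $\sigma_k=\frac14$. These constraints are tight. Put $\delta_k=0$ in the first case and $\delta_k=1$ in the second. Equation (4) reads
$$\dot z_k=-1+2\mu_k+\delta_k\lambda_{k+1},\qquad \dot y_k=-1+2\lambda_k+\mu_k+(1-\delta_k)\lambda_{k+1}, \tag{17}$$
where $\lambda_0=0$ and terms containing $\lambda_{d+1}$ are omitted. Substituting $\dot z_k=-\dot y_k/2$ and eliminating $\mu_k$, we get
$$4\lambda_k=1+\tfrac52\dot y_k+4\sigma_k\lambda_{k+1}. \tag{18}$$
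Define
$$S_d=R_d=1,\qquad S_k=1+\sigma_kS_{k+1},\qquad R_k=1+\sigma_k^2R_{k+1}.$$
Since $\dot y_{k+1}=\sigma_k\dot y_k$, the solution of (18) is $4\lambda_k=S_k+\frac52\dot y_kR_k$. The condition $\lambda_0=0$ fixes the speed, and we obtain
$$\dot y_0=-\frac{2S_0}{5R_0},\qquad 4\lambda_k=S_k-\sigma_0\cdots\sigma_{k-1}\,\frac{S_0R_k}{R_0}.$$

By backward induction, $\frac13\le S_k\le\frac43$ and $1\le R_k\le\frac43$. Also $S_0=1-S_1/2\le\frac56$. Hence $-\frac13\le\dot y_0<0$ and $0<S_0R_k/R_0\le\frac{10}9$. For $k\ge1$, the product $\sigma_0\cdots\sigma_{k-1}$ lies in $[-\frac12,\frac14]$. Therefore
$$0<\tfrac13-\tfrac5{18}\le4\lambda_k\le\tfrac43+\tfrac59<2,\qquad 1\le k\le d.$$
The first equation in (17) now gives $2\mu_k\ge1-\frac16-\frac12>0$. So the curve, traversed at these speeds, is a gravitational path. Denote it by $x(t)=(x_1(t),\dots,x_n(t))$.

We transfer this path to (15). For each constraint $2x_i+x_j\ge\beta$ in (16), put $b_{iij}=b_{iji}=b_{jii}=\beta$. Set all other entries of $b$ to $-3h_0$. Every coordinate of $x(t)$ is at least $-h_0$, so the path $u=v=w=x(t)$ is feasible for (15).

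Give each of the three copies of a constraint the multiplier of the original. Then (17) holds in each of the three groups of variables. So the path is gravitational for (15), and it starts on the boundary.

Translate the problem so that this starting point is the origin, and double the right-hand sides to make them integral. The origin is the landing point of $(M,\dots,M)$. Lemma 7.1 applies with $N=2^{d-1}=2^{n/2-2}$. $\square$

**Remark 7.3.** The lower bounds of [13] concern a drop of fixed size. In Theorem 7.2, a single instance defeats all radius rules, including those that enlarge the drop. The theorem does not cover methods that add separate centering moves, such as that of [15].

## 8. Comparison of the worst cases

Table 1 collects the bounds. Each entry holds for SDGM, MGM1 and MGM2.

Table 1. Largest number of steps in a stage.

| Class of problems | Worst case |
|---|---|
| Unit rows, $c\in\mathbb Z^n$ | at most $n\lVert c\rVert_1$ |
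| Unit rows, $c\in\{-1,1\}^n$ | exactly $\lfloor(n+1)^2/4\rfloor$ |
| $p\times q$ transportation, equal supplies and equal demands | exactly $(pq+p+q-\gcd(p,q))/2$ |
| $n\times n$ assignment | exactly $n(n+1)/2$ |
| Any one non-unit pattern, $c$ integral, $m$ and $\lVert c\rVert_1$ of order $n$ | $2^{\Omega(n)}$ |
| $n\times n\times n$ assignment relaxation, $n\ge4$ even | at least $2^{n/2-2}$, under every radius rule |

These results describe the gravitational method; they do not improve the best running times for network flow problems. The dichotomy of Theorems 4.3 and 6.1 concerns classes defined by the patterns of individual rows. It leaves open whether a global condition on the matrix, such as total unimodularity, also gives a bound polynomial in $m$, $n$ and $\|c\|_1$.

## References

[1] E. Barnes, V. Chen, B. Gopalakrishnan and E.L. Johnson, A least-squares primal-dual algorithm for solving linear programming problems, Oper. Res. Lett. 30 (2002) 289–294.

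[2] Ph. Bénilan and M.G. Crandall, Completely accretive operators, in: Semigroup Theory and Evolution Equations (Dekker, New York, 1991) 41–75.

[3] H. Brézis, Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert (North-Holland, Amsterdam, 1973).

[4] C.-L. Chai, Newton polygons as lattice points, Amer. J. Math. 122 (2000) 967–990.

[5] S.Y. Chang and K.G. Murty, The steepest descent gravitational method for linear programming, Discrete Appl. Math. 25 (1989) 211–239.

[6] J. Edmonds and R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, J. ACM 19 (1972) 248–264.

[7] S. Fujishige, Lexicographically optimal base of a polymatroid with respect to a weight vector, Math. Oper. Res. 5 (1980) 186–196.

[8] B. Gopalakrishnan, S. Kong, E. Barnes, E.L. Johnson and J.S. Sokol, A least-squares minimum-cost network flow algorithm, Ann. Oper. Res. 186 (2011) 119–140.

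[9] K. Hayashi, H. Hirai and K. Sakabe, Finding Hall blockers by matrix scaling, Math. Oper. Res. 49 (2024).

[10] M. Hénon, A mechanical model for the transportation problem, arXiv:math/0209047 (2002).

[11] V. Klee and G.J. Minty, How good is the simplex algorithm?, in: O. Shisha, ed., Inequalities III (Academic Press, New York, 1972) 159–175.

[12] G.P. Langlois, A. Onwunta and J. Darbon, Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions, arXiv:2610.30300 (2026).

[13] T.L. Morin, N. Prabhu and Z. Zhang, Complexity of the gravitational method for linear programming, J. Optim. Theory Appl. 108 (2001) 633–658.

[14] K.G. Murty, The gravitational method for linear programming, Opsearch 23 (1986) 206–214.

[15] K.G. Murty, A new practically efficient interior point method for LP, Algorithmic Oper. Res. 1 (2006) 3–19.

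[16] A.F. Veinott, Jr., Least d-majorized network flows with inventory and statistical applications, Management Sci. 17 (1971) 547–567.
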